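# Best Step-Size Bounds for a Halpern-Type Scheme with Products of Arbitrarily Many Proximal Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the step size can be increased in Ali's scheme for an equilibrium problem, a variational inequality and countably many fixed point problems, when each mapping is a product of $m$ proximal mappings followed by a $p/(1+p)$-averaged mapping. Let $\delta$ be the relaxation parameter and let the operator be $\beta$-inverse strongly monotone. Assume that a common solution exists, that the parameters satisfy the usual conditions and vary slowly, and that either the variational inequality has a unique solution or the anchor coefficients are negligible compared with each weight. We prove strong convergence for steps in any compact subinterval of $(0,s^*)$, where
$$s^*=2\beta+\frac{2\beta}{p+\max\{m+1,\,1/(1-\delta)\}}.$$
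For every step larger than $s^*$ we construct a divergent example in the plane. The calculus of averaged mappings gives a sum in place of the maximum. We also find the best bound when the weights need not vary slowly, which is strictly smaller for $m\ge1$. An example in $\mathbb R^5$ shows that the position of the proximal factors matters.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. Given $\beta>0$, we call $B:K\to H$ *$\beta$-inverse strongly monotone* when
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2\qquad\forall x,y\in K.\tag{1.1}$$
Given $\lambda,\gamma>0$, we call it *relaxed $(\lambda,\gamma)$-cocoercive* when
$$\langle Bx-By,x-y\rangle\ge-\lambda\|Bx-By\|^2+\gamma\|x-y\|^2\qquad\forall x,y\in K.\tag{1.2}$$
If $B$ is $\mu$-Lipschitzian and satisfies (1.2) with $\gamma>\lambda\mu^2$, then it is strongly monotone and satisfies (1.1) with
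$$\beta=(\gamma-\lambda\mu^2)/\mu^2.\tag{1.3}$$
For $0<\rho<1$, a mapping $N:H\to H$ is *$\rho$-strictly pseudocontractive* when
$$\|Nx-Ny\|^2\le\|x-y\|^2+\rho\|(I-N)x-(I-N)y\|^2\qquad\forall x,y\in H.\tag{1.4}$$

The *proximal mapping* of a proper, lower semicontinuous, convex function $f$ is $(I+\partial f)^{-1}$. Examples are the identity and the metric projection $P_K$. For a real $p\ge0$ and an integer $m\ge0$, let $\mathcal C(p,m)$ be the class of mappings
$$T=UP_m\cdots P_1,\qquad U=\frac{I+pQ}{1+p},\tag{1.5}$$
where the $P_j$ are proximal mappings and $Q:H\to H$ is nonexpansive. Thus $\mathcal C(0,m)$ contains all products of at most $m$ projections, and $\mathcal C(1,0)$ is the class of firmly nonexpansive mappings. The composition rule for averaged mappings [1] gives $\mathcal C(p,m)\subset\mathcal C(p+m,0)$.

For $B$ as above and a bifunction $G:K\times K\to\mathbb R$, the solution sets of the variational inequality and of the equilibrium problem are
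$$\mathrm{VI}(K,B)=\{x\in K:\langle Bx,\eta-x\rangle\ge0\ \ \forall\eta\in K\},\qquad \mathrm{EP}(G)=\{x\in K:G(x,\eta)\ge0\ \ \forall\eta\in K\}.$$

Maingé [2] treated countable families of nonexpansive mappings by a Halpern-type iteration with variable weights. S. Takahashi and W. Takahashi [3] combined an anchored iteration with the resolvent $J_r$ of a bifunction (see Lemma 2.1). Ali [4] brought these ideas together in the scheme
$$\begin{gathered}x_1,u\in H,\qquad y_n=J_{r_n}x_n,\\ x_{n+1}=\alpha_nu+(1-\delta)(1-\alpha_n)x_n+\delta\sum_{i\ge1}\sigma_{i,n}T_iP_K(I-s_nB)y_n,\end{gathered}\tag{1.6}$$
where $\delta\in(0,1)$ is fixed and $\sum_i\sigma_{i,n}=1-\alpha_n$. His theorem requires $s_n\le2\beta$, with $\beta$ as in (1.3), together with slow variation of $r_n$, $s_n$ and the weights. As Saeidi [5] pointed out, such hypotheses on $B$ make $\mathrm{VI}(K,B)$ a singleton.

More recently, Bartz, Dao and Phan [6] and Giselsson and Moursi [7] developed a composition rule for conically averaged mappings, which allows steps beyond $2\beta$. For $T\in\mathcal C(p,m)$ it shows that $(1-\delta)I+\delta TP_K(I-sB)J_r$ is averaged when
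$$0<s<2\beta+\frac{2\beta}{p+m+1+1/(1-\delta)}.\tag{1.7}$$
For one proximal mapping preceded by a gradient step, Salzo [8] proved weak convergence of the relaxed iteration when $\delta s<2\beta$. His argument uses an objective function, which is not available in (1.6).

In this paper we find the best step-size bounds for (1.6) on every class $\mathcal C(p,m)$, under the remaining hypotheses of Theorem 3.1. They have the form $2\beta+2\beta/\Lambda$ and compare with (1.7) as follows.

| | $\Lambda$ | Bound for projections $T_i$ and $\delta=\frac12$ |
|---|---|---|
| From [6, 7] | $p+m+1+\frac1{1-\delta}$ | $5\beta/2$ |
| Best bound, freely varying weights | $p+m+\frac1{1-\delta}$ | $8\beta/3$ |
| Best bound, slowly varying weights | $p+\max\{m+1,\frac1{1-\delta}\}$ | $3\beta$ |

We do not decide convergence at the two new endpoints. Beyond (1.7), a single unanchored step can move away from the solution (Remark 3.7), so distance estimates alone do not suffice. Our main tool is Lemma 2.4, which gives an approximate potential for the displacement of a product of any number of proximal mappings.

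For a single projection, our Lyapunov function is essentially a squared distance plus a multiple of Fukushima's gap function [9]. That combination has been used for continuous projection dynamics [10]. Applying subgradient inequalities between consecutive iterates is the idea behind the Popov and Zames–Falb multipliers; see [11].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We fix $\delta\in(0,1)$ and put
$$\Lambda(p,k)=p+\max\Big\{k,\frac1{1-\delta}\Big\}.$$
Bifunctions are assumed to satisfy, for all $x,y,z\in K$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [12]). *For $r>0$ and $x\in H$ there is exactly one $y=J_rx\in K$ such that $G(y,\eta)+r^{-1}\langle\eta-y,y-x\rangle\ge0$ for all $\eta\in K$. The mapping $J_r$ is firmly nonexpansive, and $\mathrm{Fix}(J_r)=\mathrm{EP}(G)$.*

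If $y=J_rx$, the definition gives $y=J_{r'}(y+(r'/r)(x-y))$. Similarly, $v=P_K(y-s\xi)$ implies $v=P_K(v+(s'/s)(y-s\xi-v))$. By nonexpansiveness, for positive parameters,
$$\begin{aligned}\|J_{r'}x-J_rx\|&\le|1-r'/r|\,\|x-J_rx\|,\\ \|P_K(y-s'\xi)-P_K(y-s\xi)\|&\le|1-s'/s|\,\|y-P_K(y-s\xi)\|.\end{aligned}\tag{2.1}$$

**Lemma 2.2** (see [13]). (i) *Let $T$ be nonexpansive on a closed convex subset of $H$. If $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$, then $Tq=q$.*

(ii) *Let $\emptyset\ne F\subset H$. If $\|x_n-w\|$ converges for every $w\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 2.3** (see [14]). *Suppose $0\le\Psi_{n+1}\le(1-\alpha_n)\Psi_n+\alpha_n\chi_n$ for all large $n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\chi_n\le0$. Then $\Psi_n\to0$.*

Call a factorization (1.5), with $P_j=(I+\partial f_j)^{-1}$, *centered* if $Q0=0$ and $f_j\ge0=f_j(0)$ for all $j$. For every $T\in\mathcal C(p,m)$ and $w\in H$, the mapping $v\mapsto T(w+v)-Tw$ has a centered factorization. To obtain it, put $w_0=w$ and $w_j=P_jw_{j-1}$, and replace $f_j$ and $Q$ by
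$$f_j(w_j+\cdot)-f_j(w_j)-\langle w_{j-1}-w_j,\cdot\rangle\quad\text{and}\quad Q(w_m+\cdot)-Qw_m.\tag{2.2}$$

Consider a centered member of $\mathcal C(p,k)$ with $k\ge1$. For $z\in H$ put
$$v_0=z,\qquad v_j=P_jv_{j-1},\qquad d_j=v_{j-1}-v_j\in\partial f_j(v_j),$$
$$g=\sum_{j=1}^kd_j,\qquad E=\sum_{j=1}^k\|d_j\|^2,\qquad\Gamma=\sum_{j=1}^kf_j(v_j).$$
In $H^k$, decompose $\mathbf d=(d_1,\dots,d_k)$ orthogonally as $\mathbf c+\mathbf h$, where $\mathbf c=(g/k,\dots,g/k)$. Then $k\|\mathbf h\|^2=kE-\|g\|^2$. Let the skew-symmetric matrix $Z=(\operatorname{sgn}(j-l))_{j,l=1}^k$ act on $H^k$, and define
$$\Phi(z)=2\Gamma+\frac{k+1}2\|\mathbf c\|^2+\frac{1+\delta k}2\|\mathbf h\|^2+\langle\mathbf c,Z\mathbf h\rangle.\tag{2.3}$$

**Lemma 2.4.** *Let $\kappa=\max\{0,k(1-\delta)-1\}$. For all $z,z'\in H$,*
$$\|z-g\|^2+E+2\Gamma\le\|z\|^2,\qquad|\Phi(z)|\le kE+2\Gamma\le k\|z\|^2,\tag{2.4}$$
$$\Phi(z')-\Phi(z)\ge2\langle g,z'-z\rangle-\delta\big(kE-\|g\|^2\big)-\frac{\kappa}{2\delta}\|z'-z\|^2,\tag{2.5}$$
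*where $g,E,\Gamma$ are formed from $z$.*

*Proof.* Since $\langle d_j,v_j\rangle\ge f_j(v_j)$, we have $\|v_{j-1}\|^2\ge\|v_j\|^2+\|d_j\|^2+2f_j(v_j)$. Summing gives the first part of (2.4). The absolute row and column sums of $Z$ equal $k-1$, so $|\langle\mathbf c,Z\mathbf h\rangle|\le(k-1)E/2$. This gives the second part.

Mark quantities formed from $z'$ by a prime, and let $\Delta$ denote primed minus unprimed. We have
$$f_j(v_j')-f_j(v_j)\ge\langle d_j,\Delta v_j\rangle,\qquad\Delta v_j=\Delta z-\sum_{l\le j}\Delta d_l.$$
Sum over $j$ and use $2\cdot1_{l\le j}=1+1_{l=j}+\operatorname{sgn}(j-l)$ to get
$$2\Delta\Gamma\ge2\langle g,\Delta z\rangle-(k+1)\langle\mathbf c,\Delta\mathbf c\rangle-\langle\mathbf h,\Delta\mathbf h\rangle-\langle\mathbf d,Z\Delta\mathbf d\rangle.\tag{2.6}$$
Put $\bar{\mathbf h}=(\mathbf h+\mathbf h')/2$. Since $Z$ is skew-symmetric and $\langle\mathbf c,Z\Delta\mathbf c\rangle=0$,
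$$\langle\mathbf d,Z\Delta\mathbf d\rangle-\Delta\langle\mathbf c,Z\mathbf h\rangle=\langle\bar{\mathbf h},Z(2\Delta\mathbf c+\Delta\mathbf h)\rangle.\tag{2.7}$$

In an orthonormal basis of $\mathbb R^k$ whose first vector is constant, $Z$ has the block form $\begin{pmatrix}0&-Z_1^{\top}\\ Z_1&Z_2\end{pmatrix}$. The Frobenius norms of the blocks satisfy $2|Z_1|^2+|Z_2|^2=k(k-1)$. Hence the right side of (2.7) is at most
$$\begin{aligned}\|\bar{\mathbf h}\|\big(2|Z_1|\|\Delta\mathbf c\|+|Z_2|\|\Delta\mathbf h\|\big)&\le\|\bar{\mathbf h}\|\sqrt{k(k-1)}\sqrt{2\|\Delta\mathbf c\|^2+\|\Delta\mathbf h\|^2}\\&\le\delta k\|\bar{\mathbf h}\|^2+\frac{k-1}{4\delta}\big(2\|\Delta\mathbf c\|^2+\|\Delta\mathbf h\|^2\big).\end{aligned}$$
Also $\|\bar{\mathbf h}\|^2=\|\mathbf h\|^2+\frac12\Delta(\|\mathbf h\|^2)-\frac14\|\Delta\mathbf h\|^2$. Combining these relations with (2.3) and (2.6) yields
$$\Delta\Phi\ge2\langle g,\Delta z\rangle-\delta k\|\mathbf h\|^2-\frac{k(1-\delta)-1-\delta}{2\delta}\|\Delta\mathbf c\|^2-\frac{(1+\delta)(k(1-\delta)-1)-\delta}{4\delta}\|\Delta\mathbf h\|^2.$$
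Both fractions are at most $\kappa/(2\delta)$. Finally, $\|\Delta\mathbf c\|^2+\|\Delta\mathbf h\|^2=\sum_j\|\Delta d_j\|^2\le\|\Delta z\|^2$, because the $P_j$ are firmly nonexpansive. This proves (2.5). □

We now turn $\Phi$ into a Lyapunov function. Let $0<\rho<1/\Lambda(p,k)$ and define $\tau$ by $1/\tau=1/\rho-p$. Then
$$\tau-\rho=p\rho\tau,\qquad k\tau<1,\qquad\vartheta:=1-\delta-\tau>0,\qquad\tau\kappa\le\vartheta.\tag{2.8}$$
Let $N$ be $\rho$-strictly pseudocontractive with $N0=0$, and let $S_1,S_2,\dots$ be centered members of $\mathcal C(p,k)$. Take weights $0\le\tilde\omega_i\le\omega_i$ with $\sum_i\omega_i=1$.

For $x\in H$ put $z=Nx$ and $A=x-z$. Form $g_i,E_i,\Gamma_i,\Phi_i$ from $z$ and the factors of $S_i$. Put $e_i=(I-Q_i)(z-g_i)/(1+p)$, so that $S_iz=z-g_i-pe_i$. Define
$$\begin{gathered}x^+=(1-\delta)x+\delta\sum_i\omega_iS_iz,\qquad\Theta(x)=\|x\|^2+\rho\|A\|^2-\|z\|^2\ge0,\\ R_i(x)=\|A\|^2+E_i+\Gamma_i+\|pe_i\|^2,\qquad R(x)=\sum_i\omega_iR_i(x),\\ W(x)=\rho\|A\|^2-\tau\sum_i\tilde\omega_i\Phi_i(z),\qquad V(x)=\|x\|^2+W(x).\end{gathered}$$
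The series converge by (2.4).

**Lemma 2.5.** *There are $C,c_0,\varepsilon_0>0$, depending only on $p,k,\rho,\delta$, with the following properties. For all $x\in H$,*
$$V(x)\ge(1-k\tau)\|x\|^2,\qquad|W(x)|+\|x^+-x\|^2\le CR(x).\tag{2.9}$$
*If $\varepsilon:=\sum_i(\omega_i-\tilde\omega_i)\le\varepsilon_0$, then also*
$$V(x^+)\le V(x)-\delta\Theta(x)-c_0R(x).\tag{2.10}$$

*Proof.* The estimates (2.9) follow from (2.4), the definitions and $\|z\|^2\le\|x\|^2+\rho\|A\|^2$.

In this proof $g,e,E,\Gamma$ denote the means of $g_i,e_i,E_i,\Gamma_i$ with weights $\omega_i$. Put $\Omega=\sum_i\omega_i\|e_i-e\|^2$ and $D=-(A+g+pe)$, so that $x^+=x+\delta D$. Define $Y$ by $(I-N)x^+=A+\delta Y$. Then $Nx^+-z=\delta(D-Y)$, and (1.4) gives the equivalent inequalities
$$\|D-Y\|^2\le\|D\|^2+\rho\|Y\|^2,\qquad2\langle D,Y\rangle\ge(1-\rho)\|Y\|^2.\tag{2.11}$$
In particular, $\|Y\|\le2\|D\|/(1-\rho)$.

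Since $Q_i$ is nonexpansive and fixes $0$, we have $\|S_iz\|^2\le\|z-g_i\|^2-p\|e_i\|^2$. Combine this with (2.4), the convexity of $\|\cdot\|^2$ and the identity
$$\|x^+\|^2=(1-\delta)\|x\|^2+\delta\|x+D\|^2-\delta(1-\delta)\|D\|^2.$$
The result is
$$\frac{\|x^+\|^2-\|x\|^2}{\delta}\le\rho\|A\|^2-\Theta(x)-E-2\Gamma-p\|e\|^2-p\Omega-(1-\delta)\|D\|^2.\tag{2.12}$$

Next, we have
$$\Big\|g-\sum_i\tilde\omega_ig_i\Big\|^2\le\varepsilon kE,\qquad\sum_i\tilde\omega_i\big(kE_i-\|g_i\|^2\big)\le kE-\|g\|^2.$$
So (2.5) and (2.8) give
$$\begin{aligned}\frac{W(x^+)-W(x)}{\delta}\le{}&2\rho\langle A,Y\rangle+\rho\delta\|Y\|^2-2\tau\langle g,D-Y\rangle+\tau\big(kE-\|g\|^2\big)\\&+\frac\vartheta2\|D-Y\|^2+C\sqrt{\varepsilon E}\,\|D\|.\end{aligned}\tag{2.13}$$

Put $X=D+g-e/\tau$. From $A=-(D+g)-pe$ and $\tau-\rho=p\rho\tau$ we obtain
$$\rho\|A\|^2-p\|e\|^2-\tau\|D+g\|^2=-(\tau-\rho)\|X\|^2,\qquad\rho A+\tau(D+g)=(\tau-\rho)X.$$
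With these identities, the sum of the right sides of (2.12) and (2.13) becomes
$$\begin{aligned}&-\Theta(x)-(1-k\tau)E-2\Gamma-p\Omega-p\rho\tau\|X-Y\|^2+C\sqrt{\varepsilon E}\,\|D\|\\&\quad+\Big[(\tau-\rho+\rho\delta)\|Y\|^2-2\tau\langle D,Y\rangle-\vartheta\|D\|^2+\frac\vartheta2\|D-Y\|^2\Big].\end{aligned}$$
We have $\tau-\rho+\rho\delta-\tau(1-\rho)=-\rho\vartheta$. By (2.11), the bracket is therefore at most $-\frac\vartheta2(\|D\|^2+\rho\|Y\|^2)$. For small $\varepsilon$ the term containing $\sqrt\varepsilon$ is absorbed, and so, for some $c>0$,
$$V(x^+)-V(x)\le-\delta\Theta(x)-c\big(\|D\|^2+E+\Gamma+p\Omega+p\|X-Y\|^2\big).$$
Finally, $\|g\|^2\le kE$, $e=\tau(D+g-Y)-\tau(X-Y)$ and $A=-(D+g+pe)$. Thus $R(x)$ is at most a constant multiple of the last parenthesis, and (2.10) follows. □

## 3. Main Results

From now on $\alpha_n\in(0,1)$, $r_n>0$, $\sigma_{i,n}>0$ and $\sum_i\sigma_{i,n}=1-\alpha_n$. We put
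$$s^*(p,m)=2\beta+\frac{2\beta}{\Lambda(p,m+1)}.$$

**Theorem 3.1.** *Let $G$ satisfy (A1)–(A4), let $B:K\to H$ be $\beta$-inverse strongly monotone, and let $T_1,T_2,\ldots\in\mathcal C(p,m)$. Suppose that*
$$F:=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap\mathrm{EP}(G)\cap\mathrm{VI}(K,B)\ne\emptyset.$$
*Let $\{x_n\}$ and $\{y_n\}$ be given by (1.6), where*

(C1) $\alpha_n\to0$;

(C2) $\sum_n\alpha_n=\infty$;

(C3) $0<a\le s_n\le b<s^*(p,m)$;

(C4) *$s_{n+1}-s_n\to0$, $r_{n+1}-r_n\to0$ and, if $m\ge1$, $\sum_i|\sigma_{i,n+1}-\sigma_{i,n}|\to0$;*

(C5) $\liminf_nr_n>0$;

(C6) *either $\mathrm{VI}(K,B)$ is a singleton, or $\alpha_n/\sigma_{i,n}\to0$ for every $i$.*

*Then $x_n\to P_Fu$ and $y_n\to P_Fu$.*

The second alternative in (C6) comes from Maingé [2].

*Proof.* The mapping $P_K(I-\beta B)$ is nonexpansive and has fixed point set $\mathrm{VI}(K,B)$. Hence $F$ is closed and convex. After a translation we may assume that $P_Fu=0$, so that
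$$\langle u,q\rangle\le0\qquad\forall q\in F.\tag{3.1}$$
By (2.2), we may take all the $T_i$ centered. Put $k=m+1$ and choose $0<\rho<1/\Lambda(p,k)$ with $b<2\beta(1+\rho)$. The letter $C$ denotes constants independent of $i$ and $n$.

*Step 1. Reduction to Lemma 2.5.* Let $\varphi(v)=\langle B0,v\rangle$ on $K$ and $\varphi=+\infty$ elsewhere. Since $0\in\mathrm{VI}(K,B)$, we have $\varphi\ge0=\varphi(0)$. The proximal mapping of $s\varphi$ is $z\mapsto P_K(z-sB0)$. For $r>0$ and $s\in[a,b]$ put
$$Nx=J_rx-s(BJ_rx-B0),\qquad S_iz=T_iP_K(z-sB0).$$
Then $N0=0$, each $S_i$ is a centered member of $\mathcal C(p,k)$, and $S_iN=T_iP_K(I-sB)J_r$.

For two points $x,x'$, let $\Delta y$, $\xi_1$ and $\xi_2$ be the increments of $J_r$, $I-J_r$ and $sBJ_r$. Then $\langle\xi_1,\Delta y\rangle\ge0$ and $\langle\xi_2,\Delta y\rangle\ge(\beta/s)\|\xi_2\|^2$. Expanding the squares gives
$$\begin{aligned}&\|x'-x\|^2+\rho\|\xi_1+\xi_2\|^2-\|Nx'-Nx\|^2\\&\qquad\ge(1+\rho)\Big\|\xi_1+\frac{\rho}{1+\rho}\xi_2\Big\|^2+\Big(\frac{2\beta}b-\frac1{1+\rho}\Big)\|\xi_2\|^2.\end{aligned}$$
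The right side is a positive definite form in $(\xi_1,\xi_2)$. Hence $N$ is $\rho$-strictly pseudocontractive. Taking $x'=0$, we also get
$$\|x-J_rx\|^2\le C\Theta(x).\tag{3.2}$$
We write $\widehat R_i(x;r,s)=R_i(x)+\|x-J_rx\|^2$.

*Step 2. Dependence on the point and the parameters.* Take triples $(x,r,s)$ and $(x',r',s')$, with $s,s'\in[a,b]$, such that $|1-r'/r|$ and $|1-s'/s|$ are at most $\theta\le1$. Let primes refer to the second triple, and evaluate $\widehat R_i$ at the first. We claim that
$$\big|\|A'\|^2-\|A\|^2\big|+|\Phi_i'(z')-\Phi_i(z)|\le C\big(\theta\widehat R_i+\|x'-x\|\widehat R_i^{1/2}+\|x'-x\|^2\big).\tag{3.3}$$

Put $t_i=\|x'-x\|+\theta\widehat R_i^{1/2}$ and $y=J_rx$. The points $y$, $z=y-s(By-B0)$ and $v_1=P_K(y-sBy)$ lie within $C\widehat R_i^{1/2}$ of $x$. By (2.1) and the Lipschitz continuity of $B$, each of them changes by at most $Ct_i$ when we pass to the second triple. The remaining proximal factors are nonexpansive and independent of $r,s$. So $A$ and all the $v_j,d_j$ also change by at most $Ct_i$.

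For $j\ge2$, the subgradient inequalities give
$$|f_j(v_j')-f_j(v_j)|\le\max\{\|d_j\|,\|d_j'\|\}\,\|v_j'-v_j\|.$$
For $j=1$ we have $d_1/s\in\partial\varphi(v_1)$ and $d_1'/s'\in\partial\varphi(v_1')$, whence
$$|s'\varphi(v_1')-s\varphi(v_1)|\le\frac ba\max\{\|d_1\|,\|d_1'\|\}\,\|v_1'-v_1\|+\theta s\varphi(v_1).$$
The other terms of (2.3) make up a fixed quadratic form in $\mathbf d$. Thus the left side of (3.3) is at most $C(t_i\widehat R_i^{1/2}+t_i^2+\theta\widehat R_i)$, which proves the claim.

*Step 3. Smoothing the weights.* Put $\omega_{i,n}=\sigma_{i,n}/(1-\alpha_n)$. Suppose first that $m\ge1$. Then $\sum_i|\omega_{i,n+1}-\omega_{i,n}|\to0$. For an integer $L$ to be chosen below and for $n>L$, define
$$\tilde\omega_{i,n}=\frac1L\sum_{l=n-L+1}^{n}\ \min_{l\le j\le l+L}\omega_{i,j}.$$
Every window in this sum contains both $n$ and $n+1$. When $n$ increases by one, the window removed and the window added both contain $n+1$. Therefore
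$$0\le\tilde\omega_{i,n}\le\min\{\omega_{i,n},\omega_{i,n+1}\},\qquad|\tilde\omega_{i,n+1}-\tilde\omega_{i,n}|\le\frac{\omega_{i,n+1}}L.\tag{3.4}$$
Moreover, for fixed $L$,
$$\sum_i(\omega_{i,n}-\tilde\omega_{i,n})\le\sum_{|j-n|\le L}\sum_i|\omega_{i,j+1}-\omega_{i,j}|\longrightarrow0.$$
If $m=0$, take $\tilde\omega_{i,n}=\omega_{i,n}$. In that case $\Phi_i$ does not depend on $i$, so $W$ does not depend on the weights.

*Step 4. The recursion.* Let $V_n$, $W_n$ and $x_n^+$ be formed with the parameters and weights of step $n$, and put
$$\mathcal R_n=\sum_i\omega_{i,n}\widehat R_i(x_n;r_n,s_n).$$
Then $x_{n+1}=\alpha_nu+(1-\alpha_n)x_n^+$. By Lemma 2.5 and (3.2), there is $c_1>0$, independent of $L$, such that for all large $n$
$$V_n(x_n^+)\le V_n(x_n)-2c_1\mathcal R_n.\tag{3.5}$$

Apply (3.3) with first triple $(x_{n+1},r_{n+1},s_{n+1})$ and second triple $(x_n^+,r_n,s_n)$. By (C3)–(C5), we may take $\theta=\theta_n\to0$. Put $\epsilon_n=\alpha_n\|u-x_n^+\|$. Using (2.4), the Cauchy–Schwarz inequality and, for $m\ge1$, (3.4), we obtain
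$$|W_{n+1}(x_{n+1})-W_n(x_n^+)|\le C\big((\theta_n+L^{-1})\mathcal R_{n+1}+\epsilon_n\mathcal R_{n+1}^{1/2}+\epsilon_n^2\big),$$
with $C$ independent of $L$. Also $|W_{n+1}(x_{n+1})|\le C\mathcal R_{n+1}$ by (2.9). Now fix $L$ sufficiently large. Young's inequality and (C1) give, for all large $n$,
$$W_{n+1}(x_{n+1})\le(1-\alpha_n)W_n(x_n^+)+c_1\mathcal R_{n+1}+C\epsilon_n^2.\tag{3.6}$$

Put $\Psi_n=V_n(x_n)-c_1\mathcal R_n$. By (3.5) and (2.9),
$$\Psi_n\ge V_n(x_n^+)+c_1\mathcal R_n\ge(1-k\tau)\|x_n^+\|^2.\tag{3.7}$$
Add (3.6) to the inequality $\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n^+\|^2+2\alpha_n\langle u,x_{n+1}\rangle$ and use (3.7). This yields
$$\Psi_{n+1}\le(1-\alpha_n)(\Psi_n-c_1\mathcal R_n)+2\alpha_n\langle u,x_{n+1}\rangle+C\alpha_n^2\|u-x_n^+\|^2.\tag{3.8}$$
By (3.7), the last two terms add up to at most $\alpha_n(C+\Psi_n/2)$ for large $n$. Thus $\Psi_{n+1}\le\max\{\Psi_n,2C\}$, and the sequences $\{\Psi_n\}$, $\{x_n^+\}$, $\{x_n\}$ are bounded.

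*Step 5. Convergence.* We may now write (3.8) as $\Psi_{n+1}\le(1-\alpha_n)\Psi_n+\alpha_n\chi_n$, where
$$\chi_n=2\langle u,x_{n+1}\rangle+C\alpha_n-c_1(1-\alpha_n)\mathcal R_n/\alpha_n.$$
Suppose that $\limsup\chi_n>0$. Pass to a subsequence on which $\chi_n$ is bounded below by a positive number and $x_n\rightharpoonup q$. Along it, $\mathcal R_n=O(\alpha_n)$. With $w_n=P_K(I-s_nB)y_n$, the differences $x_n-y_n$, $x_n-w_n$ and $x_n-x_{n+1}$ therefore tend to zero. By (2.1),
$$\|x_n-J_1x_n\|\le(2+1/r_n)\|x_n-y_n\|\to0,$$
$$\|y_n-P_K(I-\beta B)y_n\|\le(2+\beta/a)\|y_n-w_n\|\to0.$$
Lemma 2.2(i) gives $q\in\mathrm{EP}(G)\cap\mathrm{VI}(K,B)$.

If $\mathrm{VI}(K,B)$ is a singleton, then $q=0\in F$. Otherwise (C6) gives $\|w_n-T_iw_n\|^2\le C\mathcal R_n/\omega_{i,n}\to0$ for every $i$, and again $q\in F$. Along the subsequence we then have $\limsup\chi_n\le2\langle u,q\rangle\le0$ by (3.1), a contradiction.

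By Lemma 2.3, $\Psi_n\to0$. Hence $x_n^+\to0$, $x_n\to0$ and $\|y_n\|\le\|x_n\|\to0$. □

Since $\mathcal C(p,m)\subset\mathcal C(p+m,0)$, the condition on the weights in (C4) may be omitted whenever $b<s^*(p+m,0)$. For $m\ge1$ this number is strictly smaller than $s^*(p,m)$. We show next that neither bound can be increased, even for the operators considered in [4].

**Theorem 3.2.** *Let $H=\mathbb R^2$, $\beta>0$, $\alpha_n\to0$, $r_n=1$, $s_n=s$ and $u=0$. In each of the following cases there are $K$, $G$, $B$, $x_1$ and $T_i\in\mathcal C(p,m)$ for which $F=\{0\}$ and $\|x_n\|\to\infty$.*

(i) *$s>s^*(p,m)$. Here all the $T_i$ are equal and the weights are arbitrary.*

(ii) *$m\ge1$ and $s>s^*(p+m,0)$. Here the weights are suitably chosen, with $\inf_n\sigma_{i,n}>0$ for every $i$.*

*In both cases $G$ satisfies (A1)–(A4), all proximal factors are projections, and $B$ is linear, $\mu$-Lipschitzian and relaxed $(\lambda,\gamma)$-cocoercive with (1.3).*

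*Proof.* Identify $H$ with $\mathbb C$, write $\imath$ for the imaginary unit, and let complex numbers act by multiplication. Put $\ell=s/(s-2\beta)$. The inequality $s>2\beta+2\beta/\Lambda$ is then equivalent to $\ell<1+\Lambda$.

For $t>0$ let $B=(\beta+\imath/t)^{-1}$. Then $\operatorname{Re}B=\beta|B|^2$, so (1.2) and (1.3) hold with $\mu=|B|$, any $\lambda>0$, and $\gamma=(\beta+\lambda)\mu^2$. Put
$$\zeta=1-sB=\frac{1+\imath(s-\beta)t}{1-\imath\beta t},\qquad\psi=\arg\zeta=st+O(t^3).$$
Every small $\psi>0$ occurs, and $\log|\zeta|=\psi^2/(2\ell)+O(\psi^4)$.

For small $\phi>0$ put
$$\nu=e^{-\imath\phi}\cos\phi,\qquad U=\frac{1+pe^{-\imath(1+p)\phi}}{1+p},\qquad G(y,\eta)=\langle\imath y\tan\phi,\eta-y\rangle.$$
The bifunction $G$ satisfies (A1)–(A4), and $J_1x=\nu x$ whenever $\nu x\in K$. Also
$$\log\nu=-\imath\phi-\tfrac12\phi^2+O(\phi^3),\qquad\log U=-\imath p\phi-\tfrac p2\phi^2+O(\phi^3).$$

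Take an integer $j\ge0$ and $h\in\{0,1/(1-\delta)\}$. Put $M=p+j+h$, choose $\psi=M\phi+O(\phi^3)$, and let $\xi=U\nu^j\zeta$. Then
$$\log\xi=\imath h\phi+\tfrac12(M^2/\ell-M+h)\phi^2+O(\phi^3).$$
Since $h=(1-\delta)h^2$, it follows that
$$\begin{aligned}|1-\delta+\delta\xi|^2&=1+\delta(|\xi|^2-1)-\delta(1-\delta)|\xi-1|^2\\&=1+\delta M(M/\ell-1)\phi^2+O(\phi^3).\end{aligned}\tag{3.9}$$
Whenever $M>\ell$, we fix $\phi$ so small that this number exceeds $1$.

Let $K_\theta=\{v:\operatorname{Im}(e^{-\imath\theta}v)\le0\}$, and let $\Pi_\theta$ be the projection onto its boundary line. If $\arg v=\theta+\phi$, then $P_{K_\theta}v=\Pi_\theta v=\nu v$. In each construction below, $x_1=1$ and $0\in F$. Strong monotonicity of $B$ then gives $F=\{0\}$.

(i) Suppose first that $\ell<1+p+1/(1-\delta)$. Take $j=1$, $h=1/(1-\delta)$, $K=H$ and $T_i=U$. Then
$$x_{n+1}=(1-\alpha_n)(1-\delta+\delta\xi)x_n,\tag{3.10}$$
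and $|x_n|\to\infty$ by (3.9).

Otherwise $\ell<p+m+2$. Take $j=m+2$, $h=0$ and $\psi=(m+2)\phi-\arg U$, so that $\xi>0$. Put
$$K=K_{\psi-2\phi},\qquad T_i=UP_{K_{\psi-(m+2)\phi}}\cdots P_{K_{\psi-3\phi}},$$
with $T_i=U$ if $m=0$. For $x>0$ we have $\nu x\in K$, so $J_1x=\nu x$. The point $\zeta\nu x$ has argument $\psi-\phi$, and each of the next $m+1$ projections multiplies by $\nu$. Thus the iterates remain positive and (3.10) holds again.

(ii) Now $\ell<p+m+1+1/(1-\delta)$. Take $j=m+1$, $h=1/(1-\delta)$ and $K=H$. For a dense sequence of angles $\theta_i$, put
$$T_i=U\Pi_{\theta_i-m\phi}\cdots\Pi_{\theta_i-\phi}.$$
If $\arg v$ is within $\varepsilon$ of $\theta_i$, then $|T_iv-U\nu^mv|\le2\varepsilon|v|$. Given $x_n\ne0$, choose $i(n)$ with this property for $v=\zeta\nu x_n$, and set
$$\sigma_{i,n}=(1-\alpha_n)\big(\varepsilon2^{-i}+(1-\varepsilon)1_{i=i(n)}\big).$$
Then
$$|x_{n+1}|\ge(1-\alpha_n)\big(|1-\delta+\delta\xi|-4\varepsilon|\zeta|\big)|x_n|.$$
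For small $\varepsilon$, (3.9) gives $|x_n|\to\infty$. □

Taking $(p,m)=(0,1)$, we obtain the following answer in the setting of [4].

**Corollary 3.3.** *Let $B$ be $\mu$-Lipschitzian and relaxed $(\lambda,\gamma)$-cocoercive with $\gamma>\lambda\mu^2$. Let the $T_i$ be metric projections, let $G$ satisfy (A1)–(A4), and let $F\ne\emptyset$. Assume (C1), (C2), (C5) and all three limits in (C4). Then (1.6) converges strongly to the point of $F$ provided that*
$$0<a\le s_n\le b<\min\{3,\,4-2\delta\}\,\frac{\gamma-\lambda\mu^2}{\mu^2}.$$
*The constant $\min\{3,4-2\delta\}$ cannot be increased. If the condition on the weights is removed from (C4), the best constant is $(6-4\delta)/(2-\delta)$.*

The same method settles the unanchored iteration, up to the endpoint. Here the factors need not have a common fixed point.

**Theorem 3.4.** *Let $T\in\mathcal C(p,k)$ with $k\ge1$, let $N$ be $\rho$-strictly pseudocontractive, and suppose that $\mathrm{Fix}(TN)\ne\emptyset$. If $\rho<1/\Lambda(p,k)$, then every sequence*
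$$x_{n+1}=(1-\delta)x_n+\delta TNx_n$$
*converges weakly to a fixed point of $TN$. For every $\rho\in(1/\Lambda(p,k),1)$ there are such $T$ and $N$ on $\mathbb R^2$ with an unbounded sequence.*

*Proof.* Let $w\in\mathrm{Fix}(TN)$. Apply Lemma 2.5 to $\tilde N=N(w+\cdot)-Nw$ and a centered factorization of $T(Nw+\cdot)-w$, with $\tilde\omega_1=\omega_1=1$. We find that $V(x_n-w)$ converges and $R(x_n-w)\to0$. By (2.9), $\|x_n-w\|$ converges.

Since $R(x_n-w)\to0$, the displacement made by each factor tends to zero. Apply Lemma 2.2(i) to the nonexpansive mapping $\rho I+(1-\rho)\tilde N$ and to the other factors. It shows that every weak cluster point of $\{x_n-w\}$ is fixed by all of them. Hence all weak cluster points of $\{x_n\}$ lie in $\mathrm{Fix}(TN)$, and Lemma 2.2(ii) applies.

For the last assertion, use the notation of the preceding proof with $\ell=1/\rho$, and take $N=\zeta$ and $x_1=1$. Then $|\zeta|^2=1+\rho|1-\zeta|^2$, so (1.4) holds. If $\ell<p+1/(1-\delta)$, take $j=0$, $h=1/(1-\delta)$ and $T=U$. If $\ell<p+k$, take $j=k$, $h=0$, $\psi=k\phi-\arg U$ and $T=UP_{K_{\psi-k\phi}}\cdots P_{K_{\psi-\phi}}$. In both cases $x_{n+1}=(1-\delta+\delta\xi)x_n$, and (3.9) applies. □

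If $B$ is $\beta$-inverse strongly monotone, then $I-sB$ satisfies (1.4) whenever $\rho\ge1-2\beta/s$. This gives the next corollary.

**Corollary 3.5.** *Let $B:H\to H$ be $\beta$-inverse strongly monotone, let $P_1,\dots,P_k$ be proximal mappings, and suppose that*
$$0<s\max\{\delta,\,1-1/k\}<2\beta.$$
*If $P_k\cdots P_1(I-sB)$ has a fixed point, then every orbit of $(1-\delta)I+\delta P_k\cdots P_1(I-sB)$ converges weakly to such a point.*

When $G(y,\eta)=f(\eta)-f(y)$, the resolvent $J_r$ is itself a proximal mapping. One might then hope to count it among the $k$ factors of Corollary 3.5, since for matrices a cyclic permutation of the factors preserves the spectrum. For $\delta=1/2$ and $T_i=I$, this would allow all $s<4\beta$ in (1.6). The following example shows that this is false.

**Example 3.6.** *On $H=\mathbb R^5$ there are a closed convex cone $K$, a continuous convex function $f$, a strongly monotone and $\beta$-inverse strongly monotone $B:H\to H$, and a step $0<s<4\beta$ with the following property. Take $G(y,\eta)=f(\eta)-f(y)$, $T_i=I$, $\delta=1/2$, $r_n=1$, $s_n=s$ and $u=0$. Then $F=\{0\}$, but (1.6) has an unbounded orbit whenever $\alpha_n\to0$. The mapping $\frac12(I+P_K(I-sB)J_1)$ also has an unbounded orbit, whereas all orbits of $\frac12(I+J_1P_K(I-sB))$ converge.*

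*Proof.* Let $\mathbf e_0,\dots,\mathbf e_4$ be the standard basis and let $S\mathbf e_j=\mathbf e_{j+1}$, with indices modulo $5$. For $q\ge1$ and $\varepsilon>0$ put
$$\mathbf a=\mathbf e_0-22\mathbf e_2,\qquad\mathbf b=-64\sum_{j=0}^4(2q)^{-j}\mathbf e_j,\qquad w=2q\mathbf e_1-\mathbf e_0,$$
$$y=\mathbf e_0-\varepsilon\mathbf a,\qquad z=w+\varepsilon\mathbf b,\qquad\bar y=\frac{y+z}2,\qquad K=\{v:\langle S^j\mathbf b,v\rangle\le0\ \ \forall j\}.$$
The number $\langle\mathbf b,S^jw\rangle$ is zero for $0\le j\le3$ and negative for $j=4$. Thus $w\in K$ and $P_Kz=w$.

For $q=1$, direct computation gives
$$S^{-1}\bar y=y+\frac\varepsilon2(-30,\,6,\,-52,\,-4,\,-65).$$
The numbers $\Delta_j=\langle y,S^jy\rangle-\langle\bar y,S^j\bar y\rangle$ therefore satisfy
$$\Delta_0=30\varepsilon+O(\varepsilon^2),\qquad\Delta_{\pm1}=\tfrac{59}2\varepsilon+O(\varepsilon^2),\qquad\Delta_{\pm2}=28\varepsilon+O(\varepsilon^2).$$
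Fix $\varepsilon$ small, and then $q>1$ close to $1$, so that
$$y\in\operatorname{int}K,\qquad\Delta_0>|\Delta_j|,\qquad\langle\mathbf a,y\rangle>\max\{0,\langle S^j\mathbf a,y\rangle\}\qquad(j\ne0).$$
Define
$$f(v)=\frac{\varepsilon}{2\langle\mathbf a,y\rangle}\Big(\max\{0,\langle\mathbf a,v\rangle,\dots,\langle S^4\mathbf a,v\rangle\}\Big)^2.$$
Then $\nabla f(y)=\varepsilon\mathbf a$, so $J_1\mathbf e_0=y$. Both $J_1$ and $P_K$ are positively homogeneous and commute with $S$.

On the five rays through the points $S^jy$, define $Q(tS^jy)=tS^j\bar y$ for $t\ge0$. We have
$$\|ty-t'S^jy\|^2-\|t\bar y-t'S^j\bar y\|^2=(t^2+t'^2)\Delta_0-2tt'\Delta_j.$$
This form is positive definite for $j\ne0$ and equals $(t-t')^2\Delta_0$ for $j=0$. So $Q$ has a Lipschitz constant $\varkappa<1$. By Kirszbraun's theorem [15], it extends to $H$ with the same constant.

Put $B=I-Q$ and $s=2$. Then $B0=0$ and $B$ is strongly monotone, so $F=\{0\}$. For increments $\Delta x$ and $\Delta B$ we have $\langle\Delta B,\Delta x\rangle\le(1+\varkappa)\|\Delta x\|^2$, and hence
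$$\|\Delta B\|^2\le2\langle\Delta B,\Delta x\rangle-(1-\varkappa^2)\|\Delta x\|^2\le(1+\varkappa)\langle\Delta B,\Delta x\rangle.$$
Thus (1.1) holds with $\beta=1/(1+\varkappa)$, and $s<4\beta$.

Finally, $(I-sB)(tS^jy)=tS^jz$. It follows that $\frac12(I+P_K(I-sB)J_1)$ sends $t\mathbf e_j$ to $qt\mathbf e_{j+1}$ for $t\ge0$. Starting (1.6) at $\mathbf e_0$, we get $\|x_{n+1}\|=(1-\alpha_n)q\|x_n\|\to\infty$. Convergence in the other order is Corollary 3.5 with $k=2$. □

*Remark 3.7.* In the half-plane construction of Theorem 3.2(i), take instead $j=m+2$, $h=1/(1-\delta)$ and $\psi=M\phi$. By (3.9), for every $s$ above the bound in (1.7), one unanchored step from $x=1$ increases the distance to $F=\{0\}$. So the additional range in Theorem 3.1 contains iterations that are not quasi-nonexpansive.

*Remark 3.8.* For arbitrary nonexpansive $T_i$, the interval $(0,2\beta)$ cannot be enlarged, and both endpoints allowed in condition (C3) of [4] must be excluded. Indeed, for $s\in\{0,2\beta\}$ the number $\zeta$ above has modulus one. With $K=\mathbb C$, $G=0$, $T_i=\bar\zeta$ and $x_1=u\ne0$, the sequence (1.6) is constant, although $F=\{0\}$.

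*Remark 3.9.* The sequences $\alpha_n=1/(n+1)$ and $\sigma_{i,n}=2^{-i}(1-\alpha_n)$ proposed in [4], together with any constants $r_n=r>0$ and $s_n=s\in(0,s^*(p,m))$, satisfy (C1)–(C6).
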